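# SOLVABILITY OF SURROGATE PROBLEMS AND SUBSPACES OF WEAKLY COMPACTLY GENERATED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a bounded subset of a real Banach space $F$, and let $h:F\to R$ be continuous and convex, with bounded level sets and $\alpha=\sup h(G)>\inf h(F)$. We ask when $h$ attains its infimum on every support hyperplane of $G$, that is, when all the inner problems of Singer's surrogate dual are solvable. For $\alpha<+\infty$, this happens if and only if $F$ is reflexive. If $\alpha=+\infty$ is allowed and the closed convex hull of $G$ has interior points, such an $h$ exists if and only if $F$ is a subspace of a weakly compactly generated space. We also prove a theorem of James type for the common support hyperplanes of two sets.

## §1. Introduction

Let $F\neq\{0\}$ be a real Banach space, $G$ a non-empty bounded subset of $F$, and $h$ a functional on $F$, with level sets $S_c(h)=\{y\in F\mid h(y)\le c\}$ $(c\in R)$. Consider the problem

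$$(P)\qquad \alpha=\sup h(G). \tag{1.1}$$

Singer [14] associates with it the surrogate constraint sets

$$\Delta^1_{G,w}=\{y\mid w(y)\ge \sup w(G)\},\qquad \Delta^3_{G,w}=\{y\mid w(y)=\sup w(G)\}\qquad(0\ne w\in F^*).$$

The latter are the support hyperplanes of $G$; they need not meet $G$. For finite continuous convex $h$, corollaries 3.1 and 3.2 of [14] give

$$\sup h(G)=\sup_{w\neq0}\ \inf h(\Delta^i_{G,w})\qquad(i=1,3). \tag{1.2}$$

The same inner infima occur in the companion paper [15]. If $G$ is convex with non-empty interior and $\dim F\ge2$, theorem 5.2 of [15] reads

$$\inf h(F\setminus G)=\inf_{w\ne0}\ \inf h(\Delta^3_{G,w}). \tag{1.3}$$

We study a question which does not seem to have been raised: *in which spaces can all the inner infima in (1.2) and (1.3) be attained?*

**Definition 1.1.** The pair $(G,h)$ is *admissible* if $h:F\to R$ is continuous and convex, all $S_c(h)$ are bounded, and $\alpha>\inf h(F)$. It is *solvable* if, for each $0\ne w\in F^*$, $h$ attains its infimum on at least one of the sets $\Delta^1_{G,w}$, $\Delta^3_{G,w}$.

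**Remark 1.1.** a) Admissibility excludes solvable pairs which exist in every space, such as $h=|w_0|$ with $w_0\in F^*$, or $h=\|\cdot\|$ with $G=\{0\}$.

b) A continuous convex functional may be unbounded on a bounded set, so $\alpha=+\infty$ is possible.

For $h=\|\cdot\|$ and $G$ the unit ball, solvability is equivalent to reflexivity, by James's theorem [7]. The corresponding question for the Lagrangian dual of [14], §5, is also settled: if $h-w$ attains its infimum for every $w\in F^*$, then the level sets of $h$ are relatively weakly compact (Orihuela and Ruiz Galán [10] in the coercive case, Saint Raymond [13] in general). Other extensions of James's theorem assume attainment only on an open cone of functionals (Cascales, Orihuela and Pérez [2], Moors [8], Orihuela [9]), are quantitative (Cascales, Kalenda and Spurný [1]), or treat finitely many sets at once (Delbaen and Orihuela [3]).

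Solvability supplies less information. On a given level set, it provides attainment only for those $w$ which satisfy the *equation* $\sup w(S_c(h))=\sup w(G)$. The answer is also different. Reflexivity is forced when $\alpha$ is finite, but admissible solvable pairs exist precisely in the subspaces of weakly compactly generated (WCG) spaces, hence in all separable spaces.

In §2 we construct non-attaining functionals while controlling their suprema on several sets. In §3 we deduce the theorem on common support hyperplanes, which contains the one-sided James theorem of [2], [8], and apply it to the regular functionals of [14]. In §4 we obtain necessary conditions for an admissible pair to be solvable, and settle the case $\alpha<+\infty$. In §5 we construct solvable pairs and prove the main result, theorem 5.2. Reverse convex problems and linear systems are treated in §6.

We denote by $B$ the closed unit ball of $F$. For a non-empty bounded set $K\subset F$, let $\widetilde K$ be its weak\* closed convex hull in $F^{**}$, and put

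$$\sigma_K(w)=\sup w(K),\qquad \kappa(K)=\sup_{z\in\widetilde K}\operatorname{dist}(z,F).$$

By Krein's theorem, $\kappa(K)=0$ if and only if $K$ is relatively weakly compact. We write $K\preceq G$ if $\widetilde K$ lies in the norm closure of $\widetilde G+F$; this implies $\kappa(K)\le\kappa(G)$.

A Banach space is WCG if it is the closed linear span of a weakly compact set. We shall use three known facts.

**(A)** [5] $F$ is a subspace of a WCG space if and only if, for each $\varepsilon>0$, it is a countable union of bounded closed convex symmetric sets $M_n$ with $\kappa(M_n)<\varepsilon$.

**(B)** [4] If $F$ is a subspace of a WCG space, there is a set $\Gamma\subset B$ with dense linear span and the following property. For each $\varepsilon>0$ one can write $\Gamma=\bigcup_{n=1}^\infty\Gamma_n^\varepsilon$ so that $\{y\in\Gamma^\varepsilon_n\mid |w(y)|>\varepsilon\}$ is finite for all $n$ and all $\|w\|\le1$.

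**(C)** (see [4], [6]) If $F$ is a subspace of a WCG space, its dual ball is an Eberlein compact. Hence it is weak\* *angelic*: each point in the weak\* closure of a bounded subset of $F^*$ is the weak\* limit of a sequence from that subset.

## §2. Non-attaining functionals in the general case

In this section we fix $w_0\in F^*$ and a family $\mathcal K$ of non-empty bounded subsets of $F$ which is separable for the pseudo-metric

$$\delta(K,K')=\sup_{\|w\|\le1}|\sigma_K(w)-\sigma_{K'}(w)|.$$

For a bounded sequence $(v_n)$ in $F^*$, let $C_n=\operatorname{co}\{v_j\mid j\ge n\}$, let $L$ be the intersection of the weak\* closures of the $C_n$, and let $V$ be the linear span of $w_0,v_1,v_2,\dots$

**Definition 2.1.** The sequence $(v_n)$ is *stable* if $0\in L$,

$$\sigma_K(w_0+t(v-p))=\sigma_K(w_0+tv)\qquad(K\in\mathcal K,\ t\ge0,\ v\in C_1,\ p\in L), \tag{2.1}$$

and there are numbers $\tau_K(w,t)$ such that

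$$\lim_{n\to\infty}\ \sup_{v\in C_n}|\sigma_K(w+tv)-\tau_K(w,t)|=0\qquad(K\in\mathcal K,\ w\in V,\ t\ge0). \tag{2.2}$$

The first step in the next proof is a form of a lemma of Pryce [11]. The series in lemma 2.2 follows the pattern of James and Pryce; see also [1], §3. Condition (2.2) is what permits us to treat many sets and many values of $t$ together.

**Lemma 2.1.** *For each bounded sequence $(f_n)$ in $F^*$ there are $f_n'\in\operatorname{co}\{f_j\mid j\ge n\}$ and a weak\* cluster point $p_1$ of $(f'_n)$ such that $v_n=f_n'-p_1$ is stable.*

**Proof.** Let $U$ be the linear span of $w_0$ and the $f_n$. In steps 1) and 2), $C_n$ and $L$ refer to $(f_n)$.

1) Let $K\in\mathcal K$, $w\in U$, $s\in R$, $\varepsilon>0$, and put $g(p)=\sigma_K(w+sp)$. Choose $p'\in L$ and $y\in K$ with $(w+sp')(y)>\sup g(L)-\varepsilon$. We have $sp'(y)\le\limsup_n sf_n(y)$. Pass to a subsequence along which $sf_n(y)$ tends to this upper limit. The new set $L$ is contained in the old one, and its elements satisfy $sp(y)\ge sp'(y)$. So $g$ has oscillation at most $\varepsilon$ on it.

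Now diagonalize over $\varepsilon=1,\frac12,\dots$ and a countable dense set of triples $(K,w,s)$. By continuity in $(K,w,s)$, we may assume that

$$\sigma_K(w+sp)\ \text{ is independent of } p\in L\qquad(K\in\mathcal K,\ w\in U,\ s\in R). \tag{2.3}$$

2) Fix $p_0\in L$. For $K\in\mathcal K$, $w\in U+Rp_0$ and $t\ge0$, consider the convex function $g(f)=\sigma_K(w+tf)$. The numbers $\gamma_n=\inf g(C_n)$ increase to a finite limit $\gamma$. Choose $f_n'\in C_n$ with $g(f_n')\le\gamma+1/n$. Then

$$\gamma_n\le g\le\gamma+1/n\quad\text{on }\operatorname{co}\{f_j'\mid j\ge n\}.$$

Thus the oscillation of $g$ on these convex hulls tends to $0$, and this persists when the operation is repeated for another triple. By diagonalization and continuity, one sequence $(f_n')$ has this property for all the triples $(K,w,t)$.

3) Let $p_1$ be a weak\* cluster point of $(f_n')$; then $p_1\in L$. By (2.3), the conclusion of step 2) holds also for $w\in U+Rp_1$. This gives (2.2) for $v_n=f_n'-p_1$. The intersection of the weak\* closed convex hulls of the tails of $(v_n)$ contains $0$ and lies in $L-p_1$. Hence (2.3) also gives (2.1). ∎

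Let $(v_n)$ be stable. By equicontinuity, $\tau_K(w,t)$ is continuous in $(K,w,t)$, and the convergence in (2.2) is uniform on compact sets of triples. Also, $\tau_K$ is sublinear in $(w,t)$. Since $0\in L$ and $\sigma_K$ is weak\* lower semi-continuous, we have $\tau_K(w,t)\ge\sigma_K(w)$.

We abbreviate $\tau_K(t)=\tau_K(w_0,t)$ and $\tau_K^\infty=\tau_K(0,1)$. Then $\tau_K(t)$ is continuous, convex and non-decreasing in $t\ge0$, and

$$\tau_K(0)=\sigma_K(w_0),\qquad \lim_{t\to\infty}\tau_K(t)/t=\tau_K^\infty\ge0. \tag{2.4}$$

**Lemma 2.2.** *Let $(v_n)$ be stable, let $M\subset\mathcal K\times(0,+\infty)$ be compact, and let $\varepsilon>0$. There exists $v\in F^*$ such that, for every $(K,t)\in M$:*

*a) $|\sigma_K(w_0+tv)-\tau_K(t)|<\varepsilon$;*

*b) if $\tau_K(t)\ge\sigma_K(w_0)+\varepsilon$, then $w_0+tv$ does not attain its supremum on $K$.*

**Proof.** Take $1=\mu_1>\mu_2>\dots>0$ with $\sum_{j>k}\mu_j=o(\mu_k)$ and

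$$2t\,\sup_n\|v_n\|\,\sup_{y\in K}\|y\|\,\sum_{j\ge2}\mu_j<\varepsilon/2\qquad((K,t)\in M). \tag{2.5}$$

Put $\eta_k=2^{-k-3}\varepsilon\mu_{k+1}$. We choose $n_1<n_2<\dots$ so that the functionals $w_k=w_0+t\sum_{j\le k}\mu_jv_{n_j}$ satisfy, for all $(K,t)\in M$,

$$|\sigma_K(w_k)-\tau_K(w_{k-1},t\mu_k)|\le\eta_k, \tag{2.6}$$

$$|\tau_K(w_k,t\mu_{k+1})-\tau_K(w_{k-1},t(\mu_k+\mu_{k+1}))|\le\eta_k. \tag{2.7}$$

Given $n_1,\dots,n_{k-1}$, every sufficiently large $n_k$ will do. This follows from the uniformity in (2.2), using for (2.7) the inclusion $\mu_kv_{n_k}+\mu_{k+1}C_{n_k}\subset(\mu_k+\mu_{k+1})C_{n_k}$.

Let

$$D_k=\frac{\tau_K(w_{k-1},t\mu_k)-\sigma_K(w_{k-1})}{\mu_k},$$

so that $D_1=\tau_K(t)-\sigma_K(w_0)$. By (2.6), (2.7) and the convexity of $\tau_K(w_{k-1},\cdot)$, we have $D_{k+1}\ge D_k-2\eta_k/\mu_{k+1}$. Hence $D_k\ge D_1-\varepsilon/4$, and (2.6) yields

$$\sigma_K(w_k)-\sigma_K(w_{k-1})\ge\mu_k(D_1-\varepsilon/2)\qquad(k\ge1). \tag{2.8}$$

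Let $p$ be a weak\* cluster point of $(v_{n_k})$, and put

$$v=\sum_{j=1}^\infty\mu_j(v_{n_j}-p),\qquad w=w_0+tv,\qquad w_k'=w_0+t\sum_{j\le k}\mu_j(v_{n_j}-p).$$

By (2.1), $\sigma_K(w_k')=\sigma_K(w_k)$. Thus a) follows from (2.5) and the case $k=1$ of (2.6).

Suppose that $D_1\ge\varepsilon$ and that $w(y)=\sigma_K(w)$ for some $y\in K$. Since $\|w-w_k'\|=o(\mu_k)$, we have $w_k'(y)\ge\sigma_K(w_k)-o(\mu_k)$. Also, $w'_{k-1}(y)\le\sigma_K(w_{k-1})$. Subtracting and using (2.8), we obtain

$$t\mu_k(v_{n_k}-p)(y)\ge\mu_k\varepsilon/2-o(\mu_k).$$

So $\liminf_k v_{n_k}(y)>p(y)$, which is impossible for a cluster point. This proves b). ∎

**Lemma 2.3.** *Let $S,G\in\mathcal K$, with $S$ convex. In each of the following cases there is a stable sequence with $\tau_S^\infty>\tau_G^\infty$:*

*a) $\kappa(S)>2\kappa(G)$;*

*b) the dual ball is weak\* angelic and $S\not\preceq G$.*

**Proof.** a) Take $z\in\widetilde S$ and $d$ with $\operatorname{dist}(z,F)>d>2\kappa(G)$. Choose alternately $f_n\in F^*$ and $y_n\in S$ with

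$$\|f_n\|\le1,\qquad z(f_n)>d,\qquad f_n(y_j)=0\ \ (j<n),\qquad f_j(y_n)>d\ \ (j\le n).$$

Here $f_n$ exists because the norm of $z$ on the annihilator of a finite-dimensional subspace $Y\subset F$ equals $\operatorname{dist}(z,Y)$. The point $y_n$ exists because $z$ is in the weak\* closure of $S$.

Apply lemma 2.1. The functional $p_1$ vanishes at all the $y_j$. So, for each $n$, we have $v_n(y_j)>d$ for large $j$, whence $\tau_S^\infty\ge d$.

Now let $\rho<\tau_G^\infty$. Then $\sigma_G\ge\rho$ on some $C_n$, and the minimax theorem gives $z'\in\widetilde G$ with $z'\ge\rho$ on $C_n$. Since $\|v_j\|\le2$, for each $y\in F$ we have

$$\rho\le2\|z'-y\|+\liminf_j v_j(y)\le2\|z'-y\|.$$

Thus $\tau_G^\infty\le2\kappa(G)<d$.

b) Take $z\in\widetilde S$ outside the norm closure of $\widetilde G+F$, and separate it strictly from that set by $\zeta\in F^{***}$. Necessarily $\zeta$ vanishes on $F$, so $\sup\zeta(\widetilde G)\ge0$. After scaling, there is $d$ with

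$$\zeta(z)>d>1\ge\sup\zeta(\widetilde G).$$

Put $r=1/\|\zeta\|$ and $D=\{f\in F^*\mid\sigma_G(f)\le1,\ r\|f\|\le1\}$. The one-sided polar of $D$ in $F^{**}$ is $\operatorname{co}(\widetilde G\cup r\widetilde B)$, on which $\zeta\le1$. By the bipolar theorem, $\zeta$ lies in the $\sigma(F^{***},F^{**})$-closure of $D$. Therefore $0$ lies in the weak\* closure of the bounded convex set $\{f\in D\mid z(f)>d\}$.

Choose a weak\* null sequence in this set and apply lemma 2.1. Then $p_1=0$, so $\tau_S^\infty\ge d>1\ge\tau_G^\infty$. ∎

## §3. Applications to common support hyperplanes and to regular functionals

**Theorem 3.1.** *Let $S,G$ be non-empty bounded subsets of $F$, with $S$ convex and $G\not\subset\overline S$. Suppose that each $w\in F^*$ satisfying $\sup w(S)=\sup w(G)$ attains its supremum on $S$. Then*

$$\kappa(S)\le2\kappa(G).$$

*If the dual ball is weak\* angelic, then $S\preceq G$.*

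**Proof.** Take $w_0$ with $\sigma_S(w_0)<\sigma_G(w_0)$, and $\mathcal K=\{S,G\}$. If one of the assertions fails, lemma 2.3 gives a stable sequence with $\tau_S^\infty>\tau_G^\infty$. By (2.4) and continuity, there are $0<t_1<t_2$ with

$$\sigma_S(w_0)<\tau_S(t_1)<\sigma_G(w_0)\le\tau_G(t_1),\qquad\tau_S(t_2)>\tau_G(t_2).$$

Apply lemma 2.2 to $M=\{S,G\}\times[t_1,t_2]$, with $\varepsilon$ small. Since $\tau_S$ is non-decreasing, none of the functionals $w_0+tv$ $(t_1\le t\le t_2)$ attains its supremum on $S$. But $\sigma_S-\sigma_G$ is negative at $w_0+t_1v$ and positive at $w_0+t_2v$. So it vanishes at one of these functionals, a contradiction. ∎

**Remark 3.1.** The one-sided James theorem ([2], and [8] for arbitrary Banach spaces) concerns bounded closed convex sets $A_1,A_2$ at positive distance. It says that both are weakly compact if every $w$ with $\sup w(A_1)<\inf w(A_2)$ attains these two bounds.

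This follows from theorem 3.1 with a singleton $G$. Take $S=A_1-A_2$, $y_0\in S$ and $G=\{\theta y_0\}$, with $0<\theta<1$ so small that $\theta y_0\notin\overline S$. If $\sigma_S(w)=\theta w(y_0)$, then $w(y_0)\le0$. So either the supremum is attained at $y_0$, or it is negative and is attained by hypothesis. Thus $\kappa(S)=0$.

As in [14], $h:F\to\overline R$ is called *regular* with respect to $w\ne0$ if the function $\varphi_w(s)=\inf\{h(y)\mid w(y)\ge s\}$ satisfies $\varphi_w(s)=\sup_{s'<s}\varphi_w(s')$ for all $s\in R$.

**Corollary 3.1.** *Let $G$ be weakly compact. Let $h:F\to\overline R$ be regular with respect to every $0\ne w\in F^*$, with $S_c(h)$ bounded, closed and convex for $c<\alpha$. Then the following are equivalent:*

*1°. $h$ attains its infimum on every $\Delta^1_{G,w}$.*

*2°. $S_c(h)$ is weakly compact for every $c<\alpha$.*

**Proof.** 1° ⇒ 2°. Let $c<\alpha$ and $S=S_c(h)\ne\emptyset$; then $G\not\subset S$. Suppose that $w\ne0$ and $\sigma_S(w)=\sigma_G(w)=s$. We have $\varphi_w(s')\le c$ for $s'<s$, whence $\varphi_w(s)\le c$. A minimizer of $h$ on $\Delta^1_{G,w}$ therefore belongs to $S$, and it maximizes $w$ on $S$. By theorem 3.1, $\kappa(S)=0$.

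2° ⇒ 1°. There exists $g\in G\cap\Delta^1_{G,w}$. If $g$ is not a minimizer, then $\inf h(\Delta^1_{G,w})<\alpha$. For $c$ between these two values, the sets $\Delta^1_{G,w}\cap S_c(h)$ are nested, non-empty and weakly compact. Any common point is a minimizer. ∎

## §4. Applications to surrogate problems for convex functionals

Theorem 3.1 gives no information on the levels $c\ge\alpha$. To reach them, we let the set vary instead of the functional.

Let $m\in R$, and let $(K_c)_{c>m}$ be a non-decreasing family of non-empty bounded subsets of $F$ such that

$$(1-s)K_c+sK_d\subset K_{(1-s)c+sd}\quad(c,d>m,\ 0\le s\le1),\qquad\overline{\bigcup_{c>m}K_c}=F. \tag{4.1}$$

In particular, each $K_c$ is convex. Write $\sigma_c=\sigma_{K_c}$. For $w\ne0$, the function $c\mapsto\sigma_c(w)$ is concave, non-decreasing and unbounded above, hence continuous and strictly increasing. By concavity, its slopes are locally bounded in $c$, uniformly for $\|w\|\le1$. So $c\mapsto K_c$ is continuous for $\delta$.

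**Proposition 4.1.** *Let $(K_c)$ be as above, and let $G$ be bounded, with $G\not\subset\overline{K_a}$ for some $a>m$. Suppose that, for every $c>m$, each $w\in F^*$ with $\sigma_c(w)=\sigma_G(w)$ attains its supremum on $K_c$. Then:*

*a) $F$ is a subspace of a WCG space;*

*b) $K_c\preceq G$ for all $c>m$;*

*c) if $G\subset\overline{K_b}$ for some $b>m$, then all $K_c$ are relatively weakly compact.*

**Proof.** Choose $w_0$ with $\sigma_a(w_0)<\sigma_G(w_0)$. The family $\mathcal K$ consisting of $G$, $\{0\}$ and all the $K_c$ is separable. Write $\tau_c=\tau_{K_c}$. We first show that there are no stable sequence and $b>m$ for which

$$\tau_b^\infty>0\quad\text{and}\quad\tau_G(t)\le\tau_b(t)\ \text{ for all large }t. \tag{4.2}$$

Assume the contrary. For fixed $t$, the function $c\mapsto\tau_c(t)$ is concave and non-decreasing, and it majorizes $\sigma_c(w_0)$. So it too is continuous and strictly increasing. After increasing $b$, we may therefore suppose that $b>a$ and $\tau_G(t)<\tau_b(t)$ for large $t$. The function $c\mapsto\tau_c^\infty$ is concave and non-negative on $(m,+\infty)$, and positive at $b$. Hence $\tau_a^\infty>0$.

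We claim that there are $t>0$ and $m<c_1<c_2$ with

$$\sigma_{c_2}(w_0)<\tau_{c_1}(t)<\tau_G(t)<\tau_{c_2}(t). \tag{4.3}$$

Since $\tau_a(0)<\tau_G(0)$, there are two cases.

1) $\tau_a(t)=\tau_G(t)$ for some $t>0$. Then $\tau_a(t)\ge\sigma_G(w_0)>\sigma_a(w_0)$. So (4.3) holds for $c_1<a<c_2$ sufficiently close to $a$.

2) $\tau_a(t)<\tau_G(t)$ for all $t$. Since $\tau_a(t)\to+\infty$, (4.3) holds for $c_1=a$, $c_2=b$ and large $t$.

Apply lemma 2.2 to the compact set of pairs $(G,t)$ and $(K_c,t)$, $c_1\le c\le c_2$. For these $c$ we have

$$\tau_c(t)-\sigma_c(w_0)\ge\tau_{c_1}(t)-\sigma_{c_2}(w_0)>0.$$

With $\varepsilon$ small, we thus obtain a functional $w$ which attains its supremum on none of these $K_c$ and satisfies $\sigma_{c_1}(w)<\sigma_G(w)<\sigma_{c_2}(w)$. Then $\sigma_c(w)=\sigma_G(w)$ for an intermediate $c$, contrary to the hypothesis. So (4.2) is impossible.

a) By (2.4), the inequality $\tau_b^\infty>\tau_G^\infty$ implies (4.2). Hence lemma 2.3 a) shows that $\kappa(K_c)\le2\kappa(G)$ for all $c$. Given $\eta>0$, the sets $N_n=\eta\,\overline{K_{m+n}+B}$ increase, cover $F$, and satisfy $\kappa(N_n)\le\eta(2\kappa(G)+1)$. The symmetric sets $N_n\cap(-N_n)$ also cover $F$, so (A) applies.

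b) By a) and (C), the dual ball is weak\* angelic. If $K_c\not\preceq G$, lemma 2.3 b) yields (4.2) with $b=c$.

c) It suffices to consider $c\ge b$. Then $\tau_G\le\tau_c$ for every stable sequence. If $\kappa(K_c)>0$, then lemma 2.3 a), applied to $K_c$ and $\{0\}$, gives a stable sequence with $\tau_c^\infty>0$. This again yields (4.2). ∎

**Theorem 4.1.** *Let $(G,h)$ be admissible and solvable. Then:*

*a) $F$ is a subspace of a WCG space;*

*b) $S_c(h)\preceq G$, and hence $\kappa(S_c(h))\le\kappa(G)$, for all $c>\inf h(F)$;*

*c) if $\alpha<+\infty$, or if $G$ is relatively weakly compact, then $F$ is reflexive.*

**Proof.** Since $h$ has a continuous affine minorant and bounded level sets, $m=\inf h(F)$ is finite. The sets $K_c=S_c(h)$ $(c>m)$ are closed, have interior points, and satisfy (4.1). For $m<a<\alpha$ we have $G\not\subset K_a$.

Let $w\ne0$ and $\sigma_c(w)=\sigma_G(w)$. For $d>c$ we have $\sigma_d(w)>\sigma_G(w)$ and $K_d\supset K_c$, so the convex set $K_d$ meets $\Delta^3_{G,w}$. Consequently

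$$\inf h(\Delta^1_{G,w})\le\inf h(\Delta^3_{G,w})\le c.$$

A minimizer on either set thus belongs to $K_c\cap\Delta^1_{G,w}$, and it maximizes $w$ on $K_c$.

Proposition 4.1 now gives a) and b). Under either assumption of c), it shows that the $K_c$ are weakly compact. Since they have interior points, $F$ is reflexive. ∎

In a reflexive space, a continuous convex functional with bounded level sets attains its infimum on every non-empty closed convex set. Hence we obtain

**Theorem 4.2.** *For an admissible pair $(G,h)$ with $\alpha<+\infty$, the following are equivalent:*

*1°. $h$ attains its infimum on every $\Delta^1_{G,w}$.*

*2°. $h$ attains its infimum on every $\Delta^3_{G,w}$.*

*3°. $F$ is reflexive.*

## §5. The case of subspaces of WCG spaces

We now prove the converse of theorem 4.1 a). A single functional serves for all hyperplanes which are far enough from the origin.

**Theorem 5.1.** *Let $F$ be a subspace of a WCG space, and let $r>1$. There is a continuous convex $h:F\to[0,+\infty)$, with $h=0$ on $B$ and $h(y)\ge\|y\|-1$ on $F$, which has the following property. Whenever $\|w\|=1$ and $s\ge r$, the infimum of $h$ on $\{y\mid w(y)\ge s\}$ is attained at a point $y_0$ with $w(y_0)=s$.*

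**Proof.** With the notation of (B), enumerate the sets

$$\{0\}\cup j\Gamma_n^{1/j}\cup(-j\Gamma_n^{1/j})\qquad(j,n=1,2,\dots)$$

as $A_1,A_2,\dots$, and write $\sigma_i=\sigma_{A_i}$. For each $w$, only finitely many $y\in A_i$ satisfy $w(y)>\|w\|$. Therefore

$$\sigma_i(w)>\|w\|\ \Longrightarrow\ w\text{ attains its supremum on }A_i. \tag{5.1}$$

Since $\Gamma$ has dense linear span, we also have

$$\sup_i\sigma_i(w)=+\infty\qquad(w\ne0). \tag{5.2}$$

Fix $1<q<r$, and let $H(x)=(1+x^q)^{1/q}-1$ for $x\ge0$. This function is convex, increasing and differentiable, and

$$x-1\le H(x)\le\min(x,x^q),\qquad xH'(x)\le qH(x). \tag{5.3}$$

The last inequality holds because $H(x)$ is a concave function of $x^q$ which vanishes at $0$.

Put $\Phi_i(w)=R_iH(\sigma_i(w)/R_i)$. By (5.3), we can take $R_i>0$ so large that $\Phi_i(w)\le2^{-i}\|w\|^q$ for all $w$. Define

$$\Phi(w)=\max\{\|w\|,\ \sup_i\Phi_i(w)\},\qquad h(y)=\sup_{w\in F^*}\{w(y)-\Phi(w)\}.$$

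Then $h$ is convex and non-negative. We have $\Phi(w)\ge\|w\|$, with equality for $\|w\|\le1$. So $h=0$ on $B$ and $h(y)\ge\|y\|-1$.

Since $\Phi\ge\sigma_i-R_i$, we have $h\le R_i$ on $A_i$. By (5.2) and the separation theorem, the convex set $\{h<+\infty\}$ is dense. It contains $B$, so it equals $F$. Being bounded on $B$, $h$ is continuous.

Now let $\|w\|=1$ and $s\ge r$. For $t\ge0$, put $\psi(t)=\Phi(tw)$ and $\psi_i(t)=\Phi_i(tw)$. We have $\psi(t)=t$ on $[0,1]$. By (5.2) and (5.3), $\psi(t)/t\to+\infty$ as $t\to\infty$. So $st-\psi(t)$ attains its maximum at some $t_0\ge1$.

Since $\psi_i(t)\le2^{-i}t^q$, near $t_0$ the function $\psi$ is the maximum of $t\mapsto t$ and finitely many of the $\psi_i$. All these functions are convex and differentiable. Call one of them *active* if it equals $\psi$ at $t_0$. As $s\in\partial\psi(t_0)$, the number $s$ is a convex combination of the derivatives at $t_0$ of the active functions.

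By (5.3), each of these derivatives is at most $q\psi(t_0)/t_0$. Since $s>q$, it follows that $\psi(t_0)>t_0$. Thus $t\mapsto t$ is not active, and each active $\psi_i$ satisfies

$$t_0<\psi_i(t_0)\le t_0\sigma_i(w).$$

For such $i$, (5.1) gives $a_i\in A_i$ with $w(a_i)=\sigma_i(w)$. Put $y_i=H'(t_0\sigma_i(w)/R_i)\,a_i$. Then $w(y_i)=\psi_i'(t_0)$. Since $H$ is convex and increasing and $\sigma_i(w')\ge w'(a_i)$, we have

$$\Phi(w')\ge\Phi_i(w')\ge\Phi(t_0w)+(w'-t_0w)(y_i)\qquad(w'\in F^*).$$

Consequently $h(y_i)\le t_0w(y_i)-\Phi(t_0w)$. A suitable convex combination $y_0$ of the $y_i$ therefore satisfies $w(y_0)=s$ and $h(y_0)\le t_0s-\Phi(t_0w)$. On the other hand, $w(y)\ge s$ implies $h(y)\ge t_0s-\Phi(t_0w)$, by the definition of $h$. So $y_0$ is the required minimizer. ∎

**Theorem 5.2.** *For a real Banach space $F\ne\{0\}$, the following are equivalent:*

*1°. There is an admissible solvable pair $(G,h)$ in $F$.*

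*2°. For each bounded $G\subset F$ whose closed convex hull has interior points, there is $h$ such that $(G,h)$ is admissible and $h$ attains its infimum on every $\Delta^1_{G,w}$ and every $\Delta^3_{G,w}$.*

*3°. $F$ is a subspace of a WCG space.*

**Proof.** Clearly 2° ⇒ 1°, and 1° ⇒ 3° is theorem 4.1 a).

3° ⇒ 2°. After a translation and a dilation, we may assume that $2B\subset\overline{\operatorname{co}}\,G$. Take $h$ from theorem 5.1, with $r=2$. Then

$$\sup h(G)=\sup h(\overline{\operatorname{co}}\,G)\ge1>0=\inf h(F),$$

so $(G,h)$ is admissible. Since $\sigma_G(w)\ge2\|w\|$, all the infima are attained. ∎

**Remark 5.1.** a) Admissible solvable pairs thus exist in $c_0$, $\ell^1$, $L^1[0,1]$ and $C[0,1]$, necessarily with $\alpha=+\infty$. There are none in $\ell^\infty$, or in $\ell^1(I)$ with $I$ uncountable. By Rosenthal's example [12], one cannot replace 3° by "$F$ is WCG".

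b) The constant $1$ in the inequality of theorem 4.1 b) is best possible. Indeed, take $h$ from theorem 5.1 in a non-reflexive separable space, and $G=rB$. For $c>0$ we have $\kappa(S_c(h))\ge\kappa(B)=1$, while $\kappa(G)=r$ is arbitrarily close to $1$.

c) In the same example, $\arctan h$ is continuous and quasi-convex. It is regular, since the functions $\varphi_w$ of $h$ are finite and convex. Its supremum on $G$ is finite, its level sets below that supremum are bounded, and all its surrogate problems have solutions. So theorem 4.2 does not extend to the functionals of corollary 3.1, and the weak compactness of $G$ cannot be omitted from that corollary.

d) When $\alpha=+\infty$ and $\overline{\operatorname{co}}\,G$ has empty interior, theorem 4.1 gives necessary conditions only. We do not know exactly which such $G$ occur in admissible solvable pairs.

## §6. Applications to reverse convex problems and to systems

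1) In the reverse convex problem (1.3), the natural non-degeneracy condition is that the constraint raises the infimum.

**Corollary 6.1.** *Let $\dim F\ge2$, and let $G\subset F$ be bounded and convex, with non-empty interior. Consider the continuous convex functionals $h:F\to R$ with bounded level sets and $\inf h(F\setminus G)>\inf h(F)$.*

*a) Some such $h$ attains all the inner infima in (1.3) if and only if $F$ is a subspace of a WCG space.*

*b) If such an $h$ is bounded on $G$, it attains all these infima if and only if $F$ is reflexive.*

**Proof.** By continuity at a boundary point of $G$, we have $\sup h(G)\ge\inf h(F\setminus G)$. So $(G,h)$ is admissible. Theorem 4.1 gives the necessity in a), and theorem 4.2 gives b). For the sufficiency in a), arrange that $2B\subset G$ and take $h$ from theorem 5.1 with $r=2$. Then $\inf h(F\setminus G)\ge1>\inf h(F)$. ∎

2) Let $u:F\to X$ be a continuous linear mapping into a Banach space, and let $\Omega\subset X$ be such that $\Omega_0=u(F)\cap\Omega$ is non-empty and bounded. The surrogate dual of [14], §4, is

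$$\beta=\sup_{w\in X^*,\ wu\ne0}\ \inf\{h(y)\mid w(u(y))\ge\sup w(\Omega_0)\}. \tag{6.1}$$

**Corollary 6.2.** *Let $h:F\to R$ be continuous and convex, with bounded level sets. Suppose that $\beta>\inf h(F)$ and that all the inner infima in (6.1) are attained. Then $\overline{u(F)}$ is a subspace of a WCG space. If moreover $\beta<+\infty$, then $u$ is weakly compact.*

**Proof.** Put $m=\inf h(F)$ and $K_c=u(S_c(h))$. This family satisfies (4.1) in $X_0=\overline{u(F)}$. The non-zero functionals on $X_0$ are the restrictions of those $w\in X^*$ with $wu\ne0$.

Let $m<a<a'<\beta$. Some inner infimum in (6.1) exceeds $a'$, and the corresponding $w$ satisfies $\sigma_a(w)<\sigma_{a'}(w)\le\sigma_{\Omega_0}(w)$. Thus $\Omega_0\not\subset\overline{K_a}$.

Suppose that $wu\ne0$ and $\sigma_c(w)=\sigma_{\Omega_0}(w)$. Since $\sigma_d(w)>\sigma_c(w)$ for $d>c$, the inner infimum for $w$ is at most $c$. For a minimizer $y$, the point $u(y)$ then maximizes $w$ on $K_c$. So proposition 4.1 applies to $\Omega_0$ in $X_0$, and gives the first assertion.

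If $\beta<b<+\infty$, then $\sigma_b\ge\sigma_{\Omega_0}$, that is, $\Omega_0\subset\overline{K_b}$. By proposition 4.1 c), $u(S_b(h))$ is relatively weakly compact. Since $S_b(h)$ contains a ball, $u$ is weakly compact. ∎
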